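# Gap-free particle approximations of Lyapunov exponents for Feynman–Kac semigroups with bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the particle approximation of the Lyapunov exponent of a Feynman–Kac semigroup, due to Del Moral and Miclo, without any stability or spectral gap assumption. Suppose that the semigroup is reversible with respect to a probability measure, that its density at time one is at most $K$, and that the $N$ particles start from this measure. For bounded potentials and selection rates, the error at time $t\ge1$ is of order at most $(N_*t)^{-1/2}+\ln(2+t/N_*)/N_*$, with $N_*$ proportional to $N/K^{12}$. The same estimate holds in probability for hard obstacles, up to times exponential in $N_*$. For bounded potentials whose ground state satisfies $\inf h\ge\varepsilon\sup h$, we obtain an estimate which is uniform in time and depends on $\varepsilon$ only through $\ln(1/\varepsilon)$. These logarithms cannot be removed. For non-reversible models with bounded potentials we prove a polynomial rate in $(1+\ln t)/N$, with an exponent of the optimal order $1/K$.

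**Mathematics Subject Classification.** 65C35, 65C05, 81Q05, 82C22.

**Keywords and phrases:** Feynman–Kac formula, Lyapunov exponent, Schrödinger operator, interacting particle systems, metastability, noisy power method.

**Contents**

- Introduction
- 1\. Randomly perturbed power iterations
- 2\. Feynman–Kac semigroups and local errors
- 3\. Interacting particle estimates
- 4\. Lower bounds
- References

## Introduction

The purpose of this article is to show that a particle system can compute the Lyapunov exponent of a Feynman–Kac semigroup over very long times, even when the semigroup mixes extremely slowly or not at all.

Del Moral and Miclo [10, Ths. 0.4 and 0.5] estimate the error of the particle exponent uniformly in time, using the stability of the normalized semigroup $\Phi$. In discrete time their bound is of order $\varepsilon_1^{-4}N^{-1/2}$, where $\varepsilon_1$ is a mixing constant. In continuous time it is of order $N^{-\beta/2}$, where $\beta$ is small when $\Phi$ relaxes slowly.

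These results have since been improved in several directions. Rousset [17] obtained the conjectured exponent $\beta=1$ and a bias of order $1/N$. His results were extended to cloning algorithms in [2] and complemented by concentration inequalities in [15]. Del Moral, Gerber and Jasra [9] reach the rate $N^{-1/2}$ on non-compact spaces under Lyapunov conditions, and Del Moral and Gerber [8] give bounds in high probability when the potential provides the confinement. For hard obstacles, uniform estimates are known in a metastable regime [14] and in smooth bounded domains. On the latter we refer to Cardaliaguet, Cirant, Jackson and Souganidis [5], and to the work of Cox, Horton and Villemonais discussed there.

All these estimates rest on a forgetting property of $\Phi$, assumed or derived, and their constants deteriorate with it. This matters for Schrödinger operators. For a potential with several wells, the inverse spectral gap and the ratio $\sup h/\inf h$ of the ground state can both be exponentially large in the semiclassical parameter.

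Some stability is needed to approximate the flow $\eta_t$ itself, because the particles cannot keep the right proportions in two wells which do not communicate. The exponent, however, hardly depends on how the mass is shared between wells of nearly equal energy. We turn this observation into three types of results.

- For reversible semigroups with a bounded density and a suitable initial law, we give estimates involving no mixing constant, no spectral gap and no irreducibility. They hold for exponentially long times, for soft and for hard obstacles.
- For soft obstacles and a ground state bounded from below, these estimates become uniform in time, at the cost of the logarithm of $\sup h/\inf h$.
- We show that the logarithms are necessary, and we find the order of the best exponent when reversibility is dropped.

For one fixed stable model, the orders $1/N$ and $(Nt)^{-1/2}$ are familiar [3, 17]. Horizons of order $N$ are accessible to variance estimates in the style of [6]. To our knowledge, the new feature is that these orders persist, up to the logarithm, uniformly over models with arbitrarily bad mixing and far beyond such horizons. We do not improve the known estimates on the empirical measures themselves, and the non-compact models of [8, 9] are in general outside our assumptions.

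Several ideas are borrowed. The view of these particle methods as randomized power iterations is developed by Lim and Weare [16]. Perturbed power iterations with a spectral gap are analyzed by Hardt and Price [13]. Replacing the top eigenvector by a spectral subspace is standard in the gap-free analysis of streaming principal component algorithms [1, 18]. In our setting the noise never decreases, and the difficulty is to prevent the system from sliding down the spectrum through many small steps. We select a small gap by the pigeonhole principle and estimate the time needed to cross it in each direction.

### 0.1. The particle models

Let $I=\mathbb N$ or $I=\mathbb R_+$, and let $X$ be a progressively measurable, time homogeneous Markov process on a measurable space $E$, as in [10]. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the $\mathbb L_p$ norm of a random variable. Fix $b\ge1$. In each model below, $N\ge2$ particles $\xi^i$ start independently with law $\eta_0$, and $\eta_t^N$ is their empirical measure.

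**(G) Genetic models.** Here $I=\mathbb N$, $-b\le V\le0$ and
$$Q_nf(x)=\mathbb E_x\Big[f(X_n)\exp\sum_{k<n}V(X_k)\Big].$$
Given the past, the particles $\xi_{n+1}^i$ are independent with laws $\mathcal K_{\eta_n^N}(\xi_n^i,\cdot)$. The $\mathcal K_\eta$ are any Markov kernels such that $\eta\mathcal K_\eta=\eta Q_1/\eta(e^V)$. We set $Z_n^N=\prod_{k<n}\eta_k^N(e^V)$.

**(M) Moran models.** Here $I=\mathbb R_+$, $-b\le V\le0$ and
$$Q_tf(x)=\mathbb E_x\Big[f(X_t)\exp\int_0^tV(X_s)\,ds\Big].$$
The particles move as independent copies of $X$. In addition, particle $i$ jumps onto particle $j$ at rate $W(\xi^i,\xi^j)/N$, where
$$0\le W\le b,\qquad W(x,y)-W(y,x)=V(y)-V(x).$$
We set $Z_t^N=\exp\int_0^t\eta_s^N(V)\,ds$. This class contains the models $W=V^\rho$ of [10]. The sign of $V$ is only a normalization, since adding a constant to $V$ shifts all exponents equally.

**(F) Fleming–Viot models with hard obstacles** [4]. Here $I=\mathbb R_+$, and $X$ has a lifetime $T_\partial$ whose law under each $\mathbb P_x$ has no atom in $[0,\infty)$. We put $Q_tf(x)=\mathbb E_x[f(X_t);\,t<T_\partial]$. A particle which dies jumps onto one of the others, chosen uniformly. If $J_t$ is the number of deaths up to time $t$, we set $Z_t^N=(1-1/N)^{J_t}$, as in [7, 19]. Explosion is not excluded, and $Z_t^N=0$ when $J_t=\infty$.

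In all cases we define
$$\lambda=\lim_{t\to\infty}\frac1t\ln\|Q_t1\|,\qquad \lambda_t=\frac1t\ln\eta_0Q_t(1),\qquad \lambda_t^N=\frac1t\ln Z_t^N .$$
We assume that $\lambda\ge-b$, which is automatic for (G) and (M). In continuous time, a change of time unit reduces $b$ to $1$.

Our basic assumption is an upper bound only.

**(H)** There are a probability measure $\mu$ and a constant $K\ge1$ such that $Q_1(x,dy)=q(x,y)\mu(dy)$ with $q\le K$.

Under (H) there is a *ground state*, that is, a function $h\ge0$ with $\|h\|=1$ and $Q_th=e^{\lambda t}h$ for all $t\in I$ (Lemma 2.1). It need not be unique. We also use the following conditions.

**(R)** The operators $Q_t$, $t\ge1$, are self-adjoint in $L_2(\mu)$.

**(I)** Some ground state satisfies $\eta_0(h)\ge e^{-b}/K$.

Condition (I) always holds for $\eta_0=\mu$. Suppose that $X$ is reversible with respect to a probability $\pi$ and has a density at most $K_0$ at time one. In continuous time, (H) and (R) then hold with $\mu=\pi$ and $K=K_0\vee1$. In discrete time they hold with $\mu$ proportional to $e^{-V}\pi$ and $K=e^bK_0$.

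### 0.2. Statement of the main results

**Theorem 0.1 (no mixing assumption).** *Consider any of the models (G), (M), (F), and assume (H), (R) and (I). There is a constant $C_*$, depending only on $b$, with the following property. Set*
$$N_*=\frac{N}{C_*K^{12}} .$$
*For all $t\ge1$ in $I$ and $\alpha\ge1$ such that $\alpha+\ln(1+t/N_*)\le N_*$, we have with probability at least $1-e^{-\alpha}$*
$$|\lambda_t^N-\lambda_t|\le\sqrt{\frac{\alpha}{N_*t}}+\frac{\alpha+\ln(1+t/N_*)}{N_*}.$$
*Moreover $|\lambda_t-\lambda|\le(2b+\ln K)/t$.*

**Theorem 0.2 (uniform estimate).** *Consider a model (G) or (M). Assume (H), (R) and (I), and suppose that the ground state in (I) satisfies $h\ge\varepsilon>0$. Then for all $p\ge2$ and all $t\ge1$ in $I$,*
$$\|\lambda_t^N-\lambda_t\|_p\le C_p\left(\frac1{\sqrt{N_*t}}+\frac{\ln(2K/\varepsilon)}{N_*}\right),$$
*where $C_p$ depends only on $p$ and $b$. If (H) and (R) hold and some ground state satisfies $h\ge\varepsilon$, the same estimate holds for an arbitrary initial law and all sufficiently large $t$.*

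Let us compare this with [10], under (H), (R) and (I). The mixing condition $(\mathcal P_1)$ of that paper, with constant $\varepsilon_1$, gives $\varepsilon\ge e^{-b}\varepsilon_1$. The factor $\varepsilon_1^{-4}$ is thus replaced by a logarithm, which multiplies $1/N$ rather than $1/\sqrt N$. In particular, the uniform error is $O(N_*^{-1/2})$, with a constant free of $\varepsilon$, as soon as $\varepsilon\ge2Ke^{-\sqrt{N_*}}$.

In continuous time, exponential stability at rate $\kappa$ after time $t_0$ gives $\ln(1/\varepsilon)\le b(t_0+1/\kappa)$. A population linear in the relaxation time is therefore enough, whereas [10, Th. 3.6] needs an exponential one. Both comparisons are checked in Remark 3.1.

**Theorem 0.3 (non-reversible models).** *Consider a model (G) or (M), and assume only (H) and (I). There are constants $c>0$, depending on $b$, and $C_K$, depending on $b$ and $K$, such that for all $t\ge1$ in $I$ and $\alpha\ge1$, with probability at least $1-e^{-\alpha}$,*
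$$|\lambda_t^N-\lambda_t|\le C_K\left(\frac{\alpha+\ln t}{N}\right)^{c/K}.$$

In Section 4 we show that errors of order $(\ln t)/N$ and $\ln(1/\varepsilon)/N$ do occur for reversible Moran models on three points. We also show that the exponent in Theorem 0.3 cannot exceed $1/(K-1)$ for integers $K\ge3$.

Some power of $K$ is necessary in $N_*$. To see this, take a motionless process on $K\ge2N$ points with uniform initial law, and let $V=0$ at one point and $V=-1$ elsewhere. With probability at least $1/2$ no particle starts at that point. We do not claim that the power $12$ is optimal.

The next statement specializes these theorems to Schrödinger operators.

**Corollary 0.4.**

*(a) Let $O\subset\mathbb R^d$ be any non-empty open set of finite volume, and let $\Lambda$ be the principal Dirichlet eigenvalue of $-\Delta/2$ in $O$. Consider the Fleming–Viot system of Brownian motions in $O$, started from the uniform law. Put $b=1$ and $K=1\vee|O|(\Lambda/2\pi)^{d/2}$. For $t$ and $\alpha$ as in Theorem 0.1, with probability at least $1-e^{-\alpha}$ there is no explosion up to time $t/\Lambda$, and*
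$$\left|\frac{J_{t/\Lambda}}{t}\ln\frac N{N-1}-1\right|\le\sqrt{\frac{\alpha}{N_*t}}+\frac{\alpha+\ln(1+t/N_*)}{N_*}+\frac{2+\ln K}{t}.$$

*(b) Let $X$ have generator $\hbar^2\Delta/2$ on $\mathbb R^d/\mathbb Z^d$, with $0<\hbar\le1$, and let $-1\le V\le0$ be any measurable potential. For every model (M) with $b=1$ started from the uniform law, every $p\ge2$ and every $t\ge1$,*
$$\|\lambda_t^N-\lambda_t\|_p\le C_{p,d}\left(\frac{\hbar^{-6d}}{\sqrt{Nt}}+\frac{\hbar^{-12d-1}}{N}\right).$$

Part (a) requires neither connectedness nor regularity of the boundary. In part (b), polynomially many particles suffice at all times $t\ge1$, whatever the tunnelling between the wells.

The letters $c$ and $C$ denote positive constants which may change from line to line. They are universal in Section 1 and depend only on $b$ afterwards. Subscripts indicate further dependences.

## 1. Randomly perturbed power iterations

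This section contains the main argument, in an abstract form. In Section 1.1 we select a spectral subspace and construct a Lyapunov function. Section 1.2 controls the iteration until it moves away from this subspace, and Section 1.3 takes its returns into account.

Let $A$ be a compact self-adjoint operator of norm $1$ on a real separable Hilbert space with norm $|\cdot|$. Assume that $A\varphi=\varphi$ for a unit vector $\varphi$. Let $D$ be an integer bounding the number of eigenvalues of modulus at least $1/e$, counted with multiplicity. We consider sequences, adapted to a filtration $(\mathcal F_k)$, such that
$$u_{k+1}=Au_k+|Au_k|\,\zeta_{k+1},\qquad \mathbb E(\zeta_{k+1}|\mathcal F_k)=0,\qquad \mathbb E\big(e^{|\zeta_{k+1}|^2/\sigma^2}\big|\mathcal F_k\big)\le2. \tag{1}$$
Fix $\omega\in(0,1/8]$ and put $s=\sigma^2/\omega^2$. We call $u_0$ *admissible* if $\langle\varphi,u_0\rangle\ge2\omega|u_0|>0$.

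We will use the following consequence of the usual sub-Gaussian bound and of the Cauchy–Schwarz and Jensen inequalities. For any $\mathcal F_k$-measurable vector $w$ and any $0\le a\le1/(2\sigma^2)$,
$$\mathbb E\big(e^{\langle w,\zeta_{k+1}\rangle+a|\zeta_{k+1}|^2}\big|\mathcal F_k\big)\le e^{C\sigma^2(|w|^2+a)}. \tag{2}$$

### 1.1. Selection of a spectral subspace

**Lemma 1.1.** *There is a universal constant $C_0\ge8$ with the following property. Let $\ell\ge1$ and $g=C_0s\ell$, and suppose that $Dg\le1$. Then $A$ has a spectral projection $\Pi$ such that $\Pi\varphi=\varphi$ and*
$$|A\Pi u|\ge e^{-Dg}|\Pi u|,\qquad |A(1-\Pi)u|\le e^{-g}|(1-\Pi)u|,\qquad r(Au)\ge r(u), \tag{3}$$
*where $r(u)=|\Pi u|/|u|$ and $r(0)=0$. Moreover, the function $U(u)=\exp\big(\ell(1-r(u)/\omega)\big)$ satisfies*
$$\mathbb E(U(u_{k+1})|\mathcal F_k)\le U(u_k)+g\ell e^{-\ell}\qquad\text{on }\{r(u_k)\ge\omega\}. \tag{4}$$

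*Proof.* The $D$ intervals $[e^{-(j+1)g},e^{-jg})$, $0\le j<D$, are disjoint and lie in $[1/e,1)$. Since $1$ is an eigenvalue, together they contain the moduli of at most $D-1$ eigenvalues. Choose $j$ whose interval contains none, and let $\Pi$ be the projection associated with the eigenvalues of modulus at least $e^{-jg}$. Then
$$|A\Pi u|\ge e^{-jg}|\Pi u|,\qquad |A(1-\Pi)u|\le e^{-(j+1)g}|(1-\Pi)u|.$$
For $r=r(u)>0$ it follows that
$$r(Au)^2\ge\frac{r^2}{1-(1-e^{-2g})(1-r^2)} .$$
This proves (3). Since $1-e^{-2g}\ge3g/4$, it also gives
$$r(Au)\ge(1+g/4)\,r(u)\qquad\text{if }r(u)\le1/2. \tag{5}$$

Next, let $|v|=1$ with $\Pi v\neq0$, and put $v'=\Pi v/|\Pi v|$ and $w=v'-r(v)v$. Then $|w|\le1$, and for every vector $\zeta$,
$$r(v+\zeta)\ge r(v)+\langle w,\zeta\rangle-C|\zeta|^2. \tag{6}$$
For $|\zeta|\le1/2$ this is Taylor's formula for $\langle v',v+\zeta\rangle/|v+\zeta|$, which is a lower bound of $r(v+\zeta)$. For $|\zeta|>1/2$, the right-hand side is non-positive once $C\ge6$.

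Apply (6) with $v=Au_k/|Au_k|$, multiply by $-\ell/\omega$ and use (2). The restriction in (2) is met for $C_0$ large, because $s\ell\le1/C_0$. We obtain, again for $C_0$ large,
$$\mathbb E(U(u_{k+1})|\mathcal F_k)\le U(Au_k)\,e^{Cs\ell^2}\le U(Au_k)\,e^{g\ell/4}.$$
If $\omega\le r(u_k)\le1/2$, the last quantity is at most $U(u_k)$ by (5). If $r(u_k)>1/2$, then $U(Au_k)\le U(u_k)\le e^{-3\ell}$. The mean increment is then at most $e^{-3\ell}(e^{g\ell/4}-1)\le g\ell e^{-\ell}$. □

We will also need two pathwise inequalities. When $r(u_k)>0$, set
$$v_k=\frac{Au_k}{|Au_k|},\qquad w_k=\frac{\Pi v_k}{|\Pi v_k|^2},\qquad y_k=\langle w_k,\zeta_{k+1}\rangle ,$$
and otherwise set $v_k=w_k=0$ and $y_k=0$. When $r(u_k)>0$ we have $|w_k|\le1/r(u_k)$, and (1) and (3) give
$$\ln\frac{|u_{k+1}|}{|u_k|}\le\langle v_k,\zeta_{k+1}\rangle+\frac12|\zeta_{k+1}|^2,\qquad \frac{|\Pi u_{k+1}|}{|\Pi u_k|}\ge e^{-Dg}(1+y_k). \tag{7}$$

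### 1.2. Exponentially long horizons

**Proposition 1.2.** *Let $n\ge1$, $\alpha\ge1$ and $\ell=2\alpha+2\ln(1+ns)$, and suppose that $C_0Ds\ell\le1$. If $u_0$ is admissible, the following hold with conditional probability at least $1-Ce^{-\alpha}$ given $\mathcal F_0$:*

- *$r(u_k)\ge\omega$ for $0\le k\le n$, and $|\zeta_k|\le\omega/2$ for $1\le k\le n$;*
- *$\max_{k\le n}\ln(|u_k|/|u_0|)\le C(\sqrt{ns\alpha}+ns)$;*
- *$\ln(|u_n|/|u_0|)\ge\ln\omega-C(\sqrt{ns\alpha}+nDs\ell)$.*

*Proof.* We have $U(u_0)\le e^{-\ell}$, and $U\ge1$ on $\{r<\omega\}$. By (4) and optional stopping, the probability that $r(u_k)<\omega$ for some $k\le n$ is at most
$$e^{-\ell}(1+C_0ns\ell^2)\le Ce^{-\ell/2}(1+ns)=Ce^{-\alpha}.$$
Since $\ell\le1/(8s)$, the probability that $|\zeta_k|>\omega/2$ for some $k\le n$ is at most
$$2ne^{-1/(4s)}\le Cns\,e^{-1/(8s)}\le Ce^{-\alpha}. \tag{8}$$

Let $(w'_k)$ be adapted vectors with $|w_k'|\le1/\omega$, and put
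$$\Sigma_m=\sum_{k<m}\big(\langle w'_k,\zeta_{k+1}\rangle+|\zeta_{k+1}|^2/\omega^2\big).$$
By (2), $\exp\big(\theta\Sigma_m-Cms(\theta^2+\theta)\big)$ is a supermartingale for $0\le\theta\le1/(2s)$. The value $\theta=\sqrt{\alpha/(ns)}$ lies in this range. The maximal inequality then gives $\max_{m\le n}\Sigma_m\le C(\sqrt{ns\alpha}+ns)$, except with probability $e^{-\alpha}$.

Taking $w_k'=v_k$ and using (7) proves the upper bound. For the lower bound, take $w_k'=-w_k1_{\{r(u_k)\ge\omega\}}$. On the event of the first assertion we have $|y_k|\le1/2$, so that $\ln(1+y_k)\ge y_k-y_k^2$. We sum the logarithms in the second inequality of (7), and conclude with $|u_n|\ge|\Pi u_n|$ and $|\Pi u_0|\ge\omega|u_0|$. □

### 1.3. Unbounded horizons

**Proposition 1.3.** *Let $p\ge2$ and $0<\vartheta\le\omega$. Suppose that almost surely $\langle\varphi,u_0\rangle\ge\vartheta|u_0|>0$ and*
$$\langle\varphi,u_{k+1}\rangle\ge\vartheta\max(|u_k|,|u_{k+1}|)\qquad\text{for all }k. \tag{9}$$
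*Put $\ell=(2p+5)\ln(1/\vartheta)$ and suppose that $C_0Ds\ell\le1$. Assume one of the following:*

*(a) $ns\ge\vartheta$, and $u_0$ is admissible with probability at least $1-e^{-\ell}$;*

*(b) $ns\ge\vartheta^{-2p-3}$.*

*Then*
$$\big\|\ln(|u_n|/|u_0|)\big\|_p\le C_p\Big(\sqrt{ns}+(1+nDs)\ln(1/\vartheta)\Big).$$

*Proof.* **Step 1: return times.** Let $S$ be the first time at which $r(u_k)\ge2\omega$. We condition on $\mathcal F_0$ and normalize $|u_0|=1$. Write $u_k^\perp=(1-\Pi)u_k$. For $k<S$ we have $|u_k|^2\le2|u_k^\perp|^2$. Since $\mathbb E(|\zeta_{k+1}|^2|\mathcal F_k)\le\sigma^2\le g/8$, on this event
$$\mathbb E(|u_{k+1}^\perp|^2|\mathcal F_k)\le(e^{-2g}+2\sigma^2)|u_k^\perp|^2\le(1-g/2)|u_k^\perp|^2 .$$
Therefore $\mathbb E(|u_k|^2;\,k<S)\le2(1-g/2)^k$.

The sequence $m_k=\langle\varphi,u_k\rangle$ is a martingale with $m_0\ge\vartheta$. For every $T$,
$$\mathbb E\,m_{S\wedge T}^2\le1+\sigma^2\sum_k\mathbb E(|u_k|^2;\,k<S)\le2 .$$
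For $T=\lceil(4/g)\ln(3/\vartheta)\rceil$ we have $\mathbb E(m_T;\,T<S)\le\sqrt2\,e^{-gT/4}\le\vartheta/2$. Hence
$$\vartheta/2\le\mathbb E(m_S;\,S\le T)\le\sqrt{2\,\mathbb P(S\le T)} .$$
Our assumptions are preserved by a shift at any finite stopping time. Iterating the last bound, we find that the conditional mean time needed to reach $\{r\ge2\omega\}$, from any stopping time, is at most $8T/\vartheta^2\le C\vartheta^{-3}/g$.

**Step 2: occupation times.** Divide time into alternating good and bad phases. A good phase ends when $r<\omega$, and a bad phase ends when $r\ge2\omega$. The first phase is good if and only if $r(u_0)\ge2\omega$.

Let $\nu$ be the number of good phases which have ended by time $n$. Each good phase starts with $U\le e^{-\ell}$ and ends with $U\ge1$. Summing (4) over the good times before $n$ gives
$$\mathbb E\nu-e^{-\ell}(\mathbb E\nu+1)\le ng\ell e^{-\ell},$$
so that $\mathbb E\nu\le2e^{-\ell}(1+ng\ell)$. Together with Step 1, and since $g\ge s$, this yields in both cases (a) and (b)
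$$\frac1n\sum_{k<n}\mathbb P(r(u_k)<\omega)\le\frac{C\vartheta^{-3}}{ng}\Big(\mathbb P(r(u_0)<2\omega)+\mathbb E\nu\Big)\le C_p\vartheta^{2p}.$$
Since $r(u_k)\ge\vartheta$ at all times and $|y_k|\le|\zeta_{k+1}|/r(u_k)$, we deduce
$$\frac1n\sum_{k<n}\mathbb E|y_k|^{2p}\le C_p\sigma^{2p}(\omega^{-2p}+1)\le C_ps^p. \tag{10}$$

**Step 3: growth.** We claim that
$$\ln\frac{|\Pi u_{k+1}|}{|\Pi u_k|}\ge-Dg+y_k-4\ln(1/\vartheta)\,y_k^2 .$$
For $y_k\ge-1/2$ this follows from (7). For $y_k<-1/2$ it follows from (9), which shows that the ratio is at least $\vartheta$.

By (10) and Jensen's inequality, $\|\sum_{k<n}y_k^2\|_p\le C_pns$. The $y_k$ are martingale differences, so Burkholder's inequality gives $\|\sum_{k<n}y_k\|_p\le C_p\sqrt{ns}$. As $|\Pi u_0|\ge\vartheta|u_0|$, this bounds the negative part of $\ln(|u_n|/|u_0|)$ as required. By the first inequality of (7) and the same argument, the positive part has norm at most $C_p(\sqrt{ns}+ns)$. □

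## 2. Feynman–Kac semigroups and local errors

In this section we write the particle models as perturbed power iterations. Section 2.1 collects the spectral facts, and Section 2.2 estimates the error made in one step.

We assume (H) throughout. Fix $t\ge1$ in $I$ and write $t=n\tau$, with $n=\lfloor t\rfloor$ and $\tau\in[1,2]$. From now on $|\cdot|$ and $\langle\cdot,\cdot\rangle$, applied to functions, refer to $L_2(\mu)$.

### 2.1. Spectral properties

The kernel $Q_\tau=Q_{\tau-1}Q_1$ is sub-Markov and has a density at most $K$. Its squared Hilbert–Schmidt norm is therefore at most $K$. We put
$$A=e^{-\lambda\tau}Q_\tau^*,\qquad D=\lceil4e^{4b+2}K\rceil .$$
The sum of the squared moduli of the eigenvalues of an operator is at most its squared Hilbert–Schmidt norm. Thus $A$ has at most $D$ eigenvalues of modulus at least $1/(2e)$, counted with algebraic multiplicity.

**Lemma 2.1.** *The spectral radius of $A$ is $1$. A ground state exists, and every ground state satisfies $\mu(h)\ge e^{-b}/K$. Under (R), we have $\|e^{-\lambda k\tau}Q_{k\tau}1\|\le e^{2b}K$ for all $k\ge0$.*

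*Proof.* We have $\|Q_\tau f\|\le K|f|$. Hence $\|Q_{(k+1)\tau}1\|$ is at most $K$ times the $L_2$ operator norm of $Q_\tau^k$, and the $L_2$ operator norm of $Q_\tau^{k+1}$ is at most $K\|Q_{k\tau}1\|$. This identifies the spectral radius, as in [10, Sect. 1]. Under (R) the operator $A$ has norm $1$, and the first of these bounds gives the last assertion.

By the Krein–Rutman theorem, a compact positivity-preserving operator on $L_2(\mu)$ with positive spectral radius has a non-negative eigenvector for that radius. Applied to $Q_1$, it gives a non-zero $h_0\ge0$ with $Q_1h_0=e^\lambda h_0$. Replacing $h_0$ by $e^{-\lambda}Q_1h_0$, we may take it bounded, with the identity holding everywhere.

In continuous time, replace $h_0$ by $\int_0^1e^{-\lambda v}Q_vh_0\,dv$. The integrand is periodic in $v$, so this is an eigenfunction of the whole semigroup. It is non-zero, because $K\mu(Q_vh_0)\ge\|Q_{1+v}h_0\|\ge\|Q_2h_0\|>0$.

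Finally, every ground state satisfies $1=\|e^{-\lambda}Q_1h\|\le e^bK\mu(h)$. □

Set $\bar z_n=e^{-\lambda t}\eta_0Q_t(1)$. Under (I) we have
$$\bar z_n\ge\eta_0(h)\ge e^{-b}/K. \tag{11}$$
Together with Lemma 2.1, this proves the last assertion of Theorem 0.1.

### 2.2. Local errors

Let $\gamma_v^N=Z_v^N\eta_v^N$, with $\gamma_v^N=0$ from the explosion time on. Let $\mathcal F_k$ be the past of the system up to time $k\tau$. Define
$$\Delta_0=\eta_0^N-\eta_0,\qquad \Delta_{k+1}=\frac{\gamma^N_{(k+1)\tau}-\gamma^N_{k\tau}Q_\tau}{Z_{k\tau}^N},$$
with $\Delta_{k+1}=0$ if $Z^N_{k\tau}=0$. The next lemma is an exponential version of the martingale estimates of [10, Lem. 3.3] and [7, 19].

**Lemma 2.2.** *In the three models, for $\|f\|\le1$ and $\theta\in\mathbb R$,*
$$\mathbb E\big(e^{N\theta\Delta_{k+1}(f)}\big|\mathcal F_k\big)\le e^{13bN\theta^2}.$$
*The same bound holds for $\Delta_0$, without conditioning.*

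*Proof.* For $\Delta_0$ and for (G), this is Hoeffding's lemma. For (M) and (F), the Markov property reduces the claim to $k=0$ with a deterministic initial configuration. Since $|\Delta_1(f)|\le2$, we may assume that $|\theta|\le1/2$. For $v\le\tau$ put
$$f_v=Q_{\tau-v}f,\qquad a_i=\theta Z_v^Nf_v(\xi_v^i),\qquad Y_v=\prod_{i=1}^N(1+a_i).$$
We have $a-a^2\le\ln(1+a)\le a$ for $|a|\le1/2$. It is therefore enough to prove that $\mathbb EY_\tau\le e^{12bN\theta^2}Y_0$.

*Model (M).* For independent copies $X^i$ of $X$ and any set $\mathcal J$ of indices, the Markov property shows that
$$\prod_{i\in\mathcal J}f_v(X_v^i)+\int_0^v\sum_{j\in\mathcal J}V(X_{v'}^j)\prod_{i\in\mathcal J}f_{v'}(X_{v'}^i)\,dv'$$
is a martingale. Expand $Y$ into such products, multiplied by powers of $\theta Z^N$, and add the bounded jump part. We find that $Y_v-\int_0^vY_{v'}R_{v'}\,dv'$ is a martingale, where
$$R=\sum_i\frac{d_i}{1+a_i},\qquad d_i=\big(\eta^N(V)-V(\xi^i)\big)a_i+\frac1N\sum_jW(\xi^i,\xi^j)(a_j-a_i).$$
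The relation between $W$ and $V$ gives $\sum_id_i=0$. Also $|d_i|\le3b|\theta|$ and $|(1+a_i)^{-1}-1|\le2|\theta|$. Hence $R\le6bN\theta^2$, and Gronwall's lemma concludes.

*Model (F).* Give $f_v$ the value $0$ at a dead particle. The free motion, up to and including the next death or up to time $\tau$, preserves the mean of $Y$. To see this, condition on the time and label of that death and apply the Markov property to the other copies.

Suppose that particle $i$ has just died, and let $Z$ be the value of $Z^N$ before it is updated. Resampling the particle and multiplying $Z$ by $1-1/N$ changes the conditional mean of $Y$ by the factor
$$\Big(1+\frac1N\sum_{j\ne i}a_j\Big)\prod_{j\ne i}\Big(1-\frac{a_j}{N(1+a_j)}\Big)\le\exp\Big(\frac1N\sum_{j\ne i}\frac{a_j^2}{1+a_j}\Big)\le e^{2\theta^2Z^2}.$$
The successive values of $Z$ are $(1-1/N)^m$, $m\ge0$, and the sum of their squares is at most $N$. So the mean of $Y$, stopped at the $m$-th resampling or at time $\tau$, is at most $e^{2N\theta^2}Y_0$. Let $m\to\infty$ and use bounded convergence. On the explosion event the limit is $1$, in agreement with $\gamma^N_\tau=0$. □

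For a finite signed measure $\nu$, let $\hat\nu(y)=\nu(q(\cdot,y))$ be the density of $\nu Q_1$. By Lemma 2.2, $\Delta_{k+1}$ is conditionally centered, and for $\|f\|\le1$,
$$\mathbb E\big(e^{N\Delta_{k+1}(f)^2/C}\big|\mathcal F_k\big)\le2,\qquad \mathbb E\big(e^{N|\hat\Delta_{k+1}|^2/(CK^2)}\big|\mathcal F_k\big)\le2. \tag{12}$$
The second bound follows from the first, with $f=q(\cdot,y)/K$, and Jensen's inequality in $\mu(dy)$. Both also hold for $\Delta_0$.

We now set
$$z_k=e^{-\lambda k\tau}Z^N_{k\tau},\qquad u_k=e^{-\lambda k\tau}\hat\gamma^N_{k\tau}.$$
Then $t(\lambda_t^N-\lambda_t)=\ln(z_n/\bar z_n)$. With $\psi=e^{-\lambda\tau}Q_{\tau-1}1$, which satisfies $\|\psi\|\le e^{2b}$, we have
$$u_{k+1}=Au_k+e^{-\lambda\tau}z_k\hat\Delta_{k+1},\qquad z_{k+1}=\langle\psi,u_k\rangle+e^{-\lambda\tau}z_k\Delta_{k+1}(1). \tag{13}$$
Since $0\le u_k\le Kz_k$ and $\mu(u_k)\le z_k$,
$$|u_k|\le\sqrt K\,z_k. \tag{14}$$
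For (G) and (M), the bound $V\ge-b$ also gives
$$z_k\le e^b\mu(u_k)\le e^b|u_k|,\qquad z_k\le e^{3b}|Au_k|,\qquad z_{k+1}\ge e^{-2b}z_k . \tag{15}$$

## 3. Interacting particle estimates

We prove Theorems 0.1, 0.2 and 0.3 in Sections 3.1, 3.2 and 3.3, and Corollary 0.4 in Section 3.4. In the first two we apply Section 1 with
$$\varphi=\frac h{|h|},\qquad \omega=\frac{e^{-2b}}{4K^{3/2}},\qquad B=\frac{4e^{2b+2}}{\omega^2},\qquad \sigma=\frac{CBK}{\sqrt N},$$
where $C$ is large enough. Up to constants depending only on $b$, the number $s$ equals $K^{11}/N$ and $Ds$ equals $K^{12}/N$.

We have $\langle\varphi,u_0\rangle\ge\langle h,u_0\rangle=e^\lambda\eta_0^N(h)$. Under (I), Hoeffding's inequality therefore shows that
$$\langle\varphi,u_0\rangle\ge\frac{e^{-2b}}{2K}=2\omega\sqrt K, \tag{16}$$
except with probability at most $\exp(-Ne^{-2b}/(2K^2))\le e^{-1/s}$. By (14), the vector $u_0$ is admissible when (16) holds.

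### 3.1. Reversible models without mixing

Put $\ell=2\alpha+2\ln(1+ns)$. If $C_*$ is large enough, then $s\le1/N_*$, and the hypothesis of Theorem 0.1 implies $C_0Ds\ell\le1$.

With hard obstacles, the mass $z_k$ might be much larger than $|Au_k|$, so we use a stopping argument. Let $S$ be the first $k$ at which the inequalities $0<z_k\le B|Au_k|$ fail. Define
$$\zeta_{k+1}=e^{-\lambda\tau}z_k\hat\Delta_{k+1}/|Au_k|\quad\text{for }k<S,\qquad \zeta_{k+1}=0\quad\text{otherwise}.$$
By (12), this noise satisfies the conditions in (1). The corresponding solution of (1), started from $u_0$, agrees with $u_k$ for $k\le S$.

Let $\Omega$ be the event on which (16) holds, the conclusions of Proposition 1.2 hold for this solution, and $|\Delta_k(1)|\le1/B$ for $1\le k\le n$. By (12) and (8), we have $\mathbb P(\Omega)\ge1-Ce^{-\alpha}$.

*On $\Omega$ we have $S>n$.* First, (16) gives $|Au_0|\ge\langle\varphi,u_0\rangle\ge1/B$, so that $S>0$. Suppose that $k<S$ and $k<n$. By (13),
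$$z_{k+1}\le e^{2b}(|u_k|+z_k/B)\le2e^{2b}|u_k| .$$
By (3), we have $|Au|\ge(\omega/e)|u|$ whenever $r(u)\ge\omega$. Hence
$$|Au_{k+1}|\ge\frac\omega e|u_{k+1}|\ge\frac\omega{2e}|Au_k|\ge\frac{\omega^2}{2e^2}|u_k|>0 .$$
Thus $0<z_{k+1}\le B|Au_{k+1}|$, which completes the induction.

On $\Omega$ we therefore have $K^{-1/2}|u_k|\le z_k\le B|u_k|$ for all $k\le n$. Let $c_1\in(0,1]$ be a constant, fixed in the second case below.

*Case $ns\alpha\ge c_1$.* Proposition 1.2, Lemma 2.1 and (11) give, on $\Omega$,
$$|\ln(z_n/\bar z_n)|\le C\big(\ln(2K)+\sqrt{ns\alpha}+nDs\ell\big)\le C\big(\sqrt{nDs\alpha}+nDs\ell\big), \tag{17}$$
where we used $\ln(2K)\le C\sqrt D$.

*Case $ns\alpha<c_1$.* On $\Omega$, Proposition 1.2 gives $z_k\le CB\sqrt K$ for $k\le n$, with $C$ independent of $c_1$. Call this bound $z^*$; it is of order $K^{7/2}$. The functions $F_k=e^{-\lambda(n-k)\tau}Q_{(n-k)\tau}1$ are bounded by $e^{2b}K$, and
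$$z_n-\bar z_n=\Delta_0(F_0)+e^{-\lambda\tau}\sum_{k<n}z_k\,\Delta_{k+1}(F_{k+1}).$$
Replace $z_k$ by $z_k\wedge z^*$ in the sum, which changes nothing on $\Omega$. By Lemma 2.2, the modified right-hand side has absolute value at most $CK^{9/2}\sqrt{n\alpha/N}$, except with probability $2e^{-\alpha}$. Using (11), we get
$$|z_n/\bar z_n-1|\le C\sqrt{ns\alpha}.$$
Choose $c_1$ so that this is at most $1/2$. The final bound in (17) then holds in this case too.

We have shown that, with probability at least $1-Ce^{-\alpha}$,
$$|\lambda_t^N-\lambda_t|\le C\Big(\sqrt{Ds\alpha/t}+Ds\big(\alpha+\ln(1+ts)\big)\Big).$$
Replacing $\alpha$ by $\alpha+\ln C$ and taking $C_*$ large enough proves Theorem 0.1. □

### 3.2. Uniform estimates

For (G) and (M) we always have $|\lambda_t^N-\lambda_t|\le b$. Suppose first that (I) holds and $t\le N_*$. Then, for every $\alpha\ge1$, the error is at most
$$\sqrt{\alpha/(N_*t)}+b(\alpha+1)/N_*$$
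with probability at least $1-e^{-\alpha}$. This follows from Theorem 0.1 when its restriction on $\alpha$ is satisfied, and from the bound $b$ otherwise. Integrating in $\alpha$ gives Theorem 0.2 in this range.

Now let $t\ge N_*$. By (15), the stopping time $S$ of Section 3.1 is infinite, so $(u_k)$ itself satisfies (1). Since $h\ge\varepsilon$,
$$\langle\varphi,u_k\rangle\ge\varepsilon\mu(u_k)\ge\varepsilon e^{-b}z_k .$$
By (14) and (15), the almost sure assumptions of Proposition 1.3 hold with $\vartheta=c\,\varepsilon K^{-3/2}$. We choose $c$ small enough that also $\vartheta\le\omega$ and $\vartheta\le N_*s/2$. Then $ns\ge\vartheta$.

Let $\ell=(2p+5)\ln(1/\vartheta)$. If $C_0Ds\ell>1$, the theorem follows from the bound $b$. Otherwise $e^{-1/s}\le e^{-\ell}$. Condition (a) of Proposition 1.3 then holds under (I), by (16). For an arbitrary initial law, condition (b) holds when $t$ is large enough.

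The inequalities $\varepsilon\le h\le1$ imply $\varepsilon\le\bar z_n\le1/\varepsilon$. Also $e^{-b}z_k\le|u_k|\le\sqrt Kz_k$. Proposition 1.3 therefore yields
$$t\,\|\lambda_t^N-\lambda_t\|_p\le C_p\Big(\sqrt{ts}+(1+tDs)\ln(2K/\varepsilon)\Big).$$
Since $Ds\le C/N_*$ and $t\ge N_*$, Theorem 0.2 follows. □

**Remark 3.1.** We check the comparisons made after Theorem 0.2. Let $P_t$ be the semigroup of $X$. Condition $(\mathcal P_1)$ gives $P_1h(y)\ge\varepsilon_1P_1h(x)$ for all $x,y$. Since $e^{-b}P_1h\le Q_1h\le P_1h$, we get $h\ge e^{-b}\varepsilon_1$.

In continuous time, write $\Phi_t(\nu)=\nu Q_t/\nu Q_t(1)$, and suppose that $\|\Phi_t(\delta_x)-\Phi_t(\delta_y)\|_{\rm tv}\le e^{-\kappa t}$ for all $x,y$ and $t\ge t_0$. The formula $\ln Q_t1(x)=\int_0^t\Phi_v(\delta_x)(V)\,dv$ gives $Q_t1(y)\ge e^{-b(t_0+1/\kappa)}Q_t1(x)$. Now use
$$h(y)=e^{-\lambda t}Q_t1(y)\,\Phi_t(\delta_y)(h)$$
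and let $t\to\infty$. Under (H) and (R) the functions $e^{-\lambda t}Q_t1$ are uniformly bounded, so $h(y)\ge e^{-b(t_0+1/\kappa)}h(x)$.

### 3.3. Non-reversible models

We replace the spectral theorem by Carleman's inequality [11, Th. XI.6.27]. It states that if $T$ is a Hilbert–Schmidt operator with eigenvalues $t_j\ne1$, repeated according to algebraic multiplicity, then
$$\|(1-T)^{-1}\|_{\rm op}\prod_j|(1-t_j)e^{t_j}|\le\exp\big((1+\|T\|_{\rm HS}^2)/2\big).$$

Put $\chi=C_K\sqrt{(\alpha+\ln t)/N}$ and $e_k=u_{k+1}-Au_k$. By (12), (13), (15) and a union bound, the following hold for all $k<n$ with probability at least $1-e^{-\alpha}$:
$$|u_0-\hat\eta_0|\le\chi,\qquad |e_k|\le\chi|u_k|,\qquad |z_{k+1}-\langle\psi,u_k\rangle|\le\chi|u_k| . \tag{18}$$
The rest of the proof is deterministic. Let $\delta=\chi^{1/(2D+2)}$. Since the error is at most $b$, we may assume that $\delta$ is smaller than any given constant depending on $b$ and $K$.

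*A resolvent bound.* Among the $D+1$ numbers $e^{-\delta(1+j/D)}$, $0\le j\le D$, one is at distance at least $c\delta/D$ from the moduli of all eigenvalues of $A$. Call it $\varrho$. Let $w$ be a complex number of modulus $\varrho$ or $e^\delta$, and apply Carleman's inequality to $T=A/w$.

At most $D$ of the $t_j$ have modulus greater than $1/2$, and each of them contributes a factor at least $c_K\delta$ to the product. Each of the others contributes at least $e^{-|t_j|^2}$. Hence, on both circles,
$$\|(w-A)^{-1}\|_{\rm op}\le R:=C_K\delta^{-D}.$$

*Upper bound.* Cauchy's formula on the outer circle gives $\|A^k\|_{\rm op}\le eRe^{\delta k}$. We have $eR\chi\le\delta$ for small $\delta$. Duhamel's formula and the discrete Gronwall lemma then give
$$|u_k|\le C_KRe^{2\delta k},\qquad k\le n. \tag{19}$$

*Lower bound.* We have the identity
$$(w-A)\sum_{k<n}w^{-k}u_k=wu_0-w^{1-n}u_n+\sum_{k<n}w^{-k}e_k .$$
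Set $\Sigma^2=\sum_{k<n}\varrho^{-2k}|u_k|^2$. Parseval's formula on the circle of radius $\varrho$ gives $\Sigma\le R(|u_0|+\varrho^{-n}|u_n|+\chi\Sigma)$, and therefore
$$\Sigma\le2R\big(\sqrt K+\varrho^{-n}|u_n|\big).$$
Since $A^*h=h$, we have $\langle h,u_n\rangle=\langle h,u_0\rangle+\sum_{k<n}\langle h,e_k\rangle$. By (I), (18) and the Cauchy–Schwarz inequality,
$$\frac{e^{-2b}}K-\chi\le\langle h,u_0\rangle\le|u_n|+C\chi\delta^{-1/2}\Sigma\le|u_n|+C_K\delta\big(1+\varrho^{-n}|u_n|\big).$$
For small $\delta$ this implies $|u_n|\ge c_Ke^{-2\delta n}$.

*Conclusion.* We have $e^{-b}/K\le\bar z_n=\langle\psi,A^{n-1}\hat\eta_0\rangle\le C_KRe^{\delta n}$. With (14), (15) and the two bounds above, this gives
$$|\ln(z_n/\bar z_n)|\le C_K\big(\ln(1/\delta)+\delta n\big).$$
If $n\ge1/\delta$, it follows that $|\lambda_t^N-\lambda_t|\le C_K\delta\ln(1/\delta)$. If $n<1/\delta$, then Duhamel's formula, (18) and (19) give
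$$|z_n-\bar z_n|\le C_KR^2\chi n\le C_K\delta,$$
so that $|\lambda_t^N-\lambda_t|\le C_K\delta$. In both cases the error is at most $C_K\sqrt\delta$. This proves Theorem 0.3, since $1/(8D+8)\ge c/K$. □

### 3.4. Schrödinger operators

For part (a) of Corollary 0.4, take $1/\Lambda$ as the time unit and let $\mu$ be the uniform law on $O$. The Dirichlet heat kernel is symmetric and is dominated by the free one. This gives (H) and (R) with the stated $K$. The identification of the spectral radius in Lemma 2.1, which does not use $b$, gives $\lambda=-1$.

The exit time from $O$ is almost surely positive. It has no atom, because $v\mapsto Q_v1(x)$ is continuous on $(0,\infty)$, by strong continuity in $L_2$ and boundedness of the heat kernel at positive times. Theorem 0.1 now applies, and a finite value of $\lambda_t^N$ excludes explosion.

For part (b), the Gaussian formula for the heat kernel gives (H) and (R) with $K=C_d\hbar^{-d}$. At time $T=1/\hbar$, the ratio between the minimum and the maximum of the transition density is at least $e^{-C_d/\hbar}$. Since $e^{-T}P_Th\le Q_Th\le P_Th$, we get $\ln(1/\varepsilon)\le C_d/\hbar$. Theorem 0.2 concludes. □

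## 4. Lower bounds

The examples of this section are Moran models on $E=\{1,\dots,d\}$ with $b=1$, and $\eta_0=\mu$ is uniform. Conditions (H) and (I) then hold with $K=d$. Section 4.1 concerns the logarithms, and Section 4.2 the role of reversibility.

### 4.1. The logarithmic terms

We use the regime of rare mutations, which is classical in population genetics and in game dynamics [12].

**Proposition 4.1.** *For all sufficiently large $N$ the following hold.*

*(i) For each $\ell\in[\ln N,N/4]$, there is a model with $d=3$ satisfying (R) and $h\ge e^{-C\ell}$ such that, at time $t=e^{20\ell}$,*
$$\mathbb P\big(\lambda_t-\lambda_t^N\ge\ell/(4N)\big)\ge1/2 .$$

*(ii) There is a model with $d=4$, with the selection rates of [10] for $\rho=1/2$, satisfying (R) and $h\ge e^{-CN}$ such that, at time $t=2000^N$,*
$$\mathbb P\big(\lambda_t-\lambda_t^N\ge1/400\big)\ge1/2 .$$

Part (i) shows that the logarithmic terms of Theorems 0.1 and 0.2 have the right order in the class (M). Part (ii) shows that a population of order $\ln(1/\varepsilon)$ can be necessary even for one of the original models of [10].

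*Proof.* Let $X$ jump between neighbouring integers at rate $a$; we call these jumps mutations. We choose the parameters as follows.

(i) Take $v=\ell/N$, $V=(0,-2v,-v)$ and $a=e^{-14\ell}$. The non-zero selection rates are $W(1,2)=1/2$, $W(2,1)=1/2+2v$ and $W(2,3)=W(3,1)=v$.

(ii) Take $v=1/100$, $V=(0,-1/2,-1,-v)$, $a=100^{-N}$ and $W(x,y)=(1+V(y)-V(x))/2$.

In both cases $h=e^{-\lambda}Q_1h\ge ca^{d-1}$. The paths which stay at $1$ give $\lambda_t\ge-a-(\ln d)/t\ge-v/4$. It therefore suffices to show that state $1$ is empty during $[t/2,t]$ with probability at least $1/2$, because then $\lambda_t^N\le-v/2$.

*Fixation.* In the absence of mutations, $F=\sum_i(1+V(\xi^i))$ is a submartingale with values in $[0,N]$. As long as the particles are not all equal, it makes jumps of size at least $v$ at a total rate of at least $v/2$. Thus $F^2$ has drift at least $v^3/2$, and the particles become equal in mean time at most $2N^2/v^3\le2N^5$. The total mutation rate is at most $2Na$, so a mutation interrupts such a period with probability at most $4N^6a$.

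Without interruption, the gambler's ruin formula shows that one particle at $y$ takes over a population at $x$ with probability
$$\Big(\sum_{k<N}\big(W(y,x)/W(x,y)\big)^k\Big)^{-1},$$
to be read as $0$ if $W(x,y)=0$.

*Reaching state $d$.* From any configuration we make the following attempt. Wait until the particles are equal. Then, while their common position $x$ is less than $d$, wait for a mutation and for the ensuing fixation. The attempt fails if this does not bring all particles to $x+1$, or if an interruption occurs.

The mean duration of an attempt is at most $d(2N^5+1/(Na))\le1/a$. Ignoring interruptions, it succeeds with probability at least $\pi_+$, where
$$\pi_+=\tfrac12e^{-5\ell}\le\frac{(1+4v)^{-N}}{2N}\ \text{ in case (i)},\qquad \pi_+=10^{-N}\le\frac{9^{-N}}{4N^3}\ \text{ in case (ii)}.$$
Since $4dN^6a\le\pi_+/2$, the mean time until all particles are at $d$ is at most $2/(a\pi_+)$.

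*Staying near state $d$.* From that configuration, mutations occur at rate $Na$. Without interruption, a mutant at $d-1$ takes over with probability $\pi_-$, where $\pi_-=0$ in case (i) and $\pi_-\le199^{1-N}$ in case (ii). Until a takeover or an interruption occurs, all particles stay in $\{d-1,d\}$.

The probability that state $1$ is occupied at some time in $[t/2,t]$ is consequently at most
$$\frac4{a\pi_+t}+Nat\,(\pi_-+4N^6a).$$
This is at most $12e^{-\ell}\le12/N$ in case (i), and it tends to $0$ in case (ii). □

### 4.2. The role of reversibility

The last example rests on the classical sensitivity of the eigenvalues of a Jordan block.

**Proposition 4.2.** *For each $d\ge3$ there is a constant $C_d$ with the following property. For every $N\ge2$ there is a model on $d$ points such that, at time $t=(C_dN)^{1/(d-1)}$,*
$$\mathbb P\big(\lambda_t-\lambda_t^N\ge(C_dN)^{-1/(d-1)}\big)\ge1/2 .$$
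*In particular, Theorem 0.1 is false without (R), and for $K=d$ the exponent in Theorem 0.3 cannot exceed $1/(K-1)$.*

*Proof.* Let $X$ jump from $x<d$ to $x+1$ at rate $1$, and from $d$ to $1$ at rate $a=1/(4Nt)$. Take $V(x)=0$ for $x<d$, $V(d)=a-1$ and $W(x,y)=-V(x)$. Then $Q_t=e^{-t}e^{tH}$, where the non-zero entries of the matrix $H$ are $H(x,x+1)=1$ and $H(d,1)=a$. Keeping only the path of length $2d-1$ starting from $1$, we get
$$e^t\mu Q_t(1)\ge\frac{at^{2d-1}}{d\,(2d-1)!}=\frac{C_d\,t^{d-1}}{4d\,(2d-1)!}.$$

Let $Q^0$ and $Z^{0,N}$ correspond to the same $V$ and $W$, with the jump from $d$ to $1$ suppressed. Then
$$e^t\mu Q^0_t(1)\le e^{at}\sum_{k<d}\frac{t^k}{k!}\le e^2t^{d-1}.$$
Choose $C_d\ge1$ so large that $\mu Q_t(1)\ge4e\,\mu Q_t^0(1)$.

The two particle systems can be coupled so that they agree up to time $t$ with probability at least $1-Nat=3/4$. The estimator $Z_t^{0,N}$ is unbiased [10, Prop. 3.4], so Markov's inequality gives $Z_t^{0,N}\le4\mu Q_t^0(1)$ with probability at least $3/4$. When both events occur, $Z_t^N\le\mu Q_t(1)/e$, that is, $\lambda_t-\lambda_t^N\ge1/t$. □
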